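# How many parameters does a wrong demand model need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller repeatedly runs a small price experiment, fits a misspecified demand model by least squares, and moves to the price that the fit recommends. The two-parameter linear model is known to find the optimal price in this way, and both parameters have been considered necessary. We show that one is enough. Linear demand curves that share a fixed, pessimistic peak revenue give regret $O(\sqrt T)$, the optimal order. Conversely, every one-parameter model that works contains such an equal-revenue family and permanently underestimates sales. With $d$ products, the least number of parameters is exactly $d$. It is exactly $2d$ if the model must also forecast sales at the optimal price, and exactly $d(d+3)/2$ if the model must, in addition, be linear in prices.

**Keywords:** model misspecification, dynamic pricing, least squares, equal-revenue curve, multi-product pricing.

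## 1 Introduction

William of Ockham left modelers a well-known maxim:

> *"It is futile to do with more what can be done with fewer."*

When a model is meant to describe a market, the market determines how many parameters it needs. When it is meant only to produce a decision, the number is less clear. We compute that number for a basic pricing problem.

### 1.1 The problem and key questions

Besbes and Zeevi (2015), henceforth BZ, study a monopolist who fits a line to recent sales and prices as if the line were the demand curve. Under a curvature condition on true demand, prices converge to the optimum, and the regret over $T$ periods is $O((\log T)^2\sqrt T)$.

In their Section 5.1, BZ fix the intercept of the line and find that prices then oscillate or settle at the wrong value. They conclude that two degrees of freedom are critical. This is plausible, because marginal revenue depends on both the level and the slope of demand, and one parameter cannot match both.

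Fixing the intercept, however, is only one way to remove a parameter. Can another one-parameter model succeed? And with $d$ products, where the full linear model has $d^2+d$ coefficients, how many are needed?

### 1.2 Main findings and qualitative insights

Instead of the intercept, fix the peak revenue of the line at a value $c>0$:
$$f_\theta(p)=\frac{2c}{\theta}-\frac{c}{\theta^2}\,p. \tag{1}$$
This curve recommends the price $\theta$. If $c$ is below the true revenue and the test prices are suitably centered, least squares on (1) has regret $O(\sqrt T)$ (Theorem 2). The bound has no logarithmic factor, and it holds under a weaker shape condition than that of BZ.

The construction is forced. Any one-parameter model that works must contain a family with constant peak revenue, and that constant must be too low (Theorem 1). Among lines, (1) is the only such family.

For several products we obtain exact counts (Theorem 3).

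| What the seller must learn | Form of the model | Least number of parameters | $d=1$ | $d=100$ |
|---|---|---|---|---|
| optimal prices | any | $d$ | 1 | 100 |
| optimal prices and the sales there | any | $2d$ | 2 | 200 |
| optimal prices and the sales there | linear | $d(d+3)/2$ | 2 | 5,150 |

Thus the second parameter in BZ is needed for forecasting and can be dropped for pricing. The economy of linear models is also special to a single product. With many products, a linear model that forecasts correctly needs quadratically many parameters, however its coefficients are tied together.

**The remainder of the paper.** Section 2 formulates the problem. Sections 3 and 4 characterize the one-parameter models that work. Section 5 treats several products, and Section 6 discusses limitations. Proofs are in Appendices A and B.

### 1.3 Review of related work

Apart from BZ, the closest work is Cho and Libgober (2022). They measure the complexity of a single-product pricing algorithm by its number of parameters. They show that two are necessary (their Proposition 3.9) and attain two with a linear model. Their algorithms must forecast the optimal quantity as well as the optimal price, and our lower bound $2d$ is the corresponding dimension count. We show what happens without that requirement, and that linear models cease to be minimal when $d\ge2$.

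Keskin and Zeevi (2014) prove that every policy has worst-case regret of order at least $\sqrt T$ for linear demand with Gaussian shocks and two unknown coefficients. Model-free methods descended from Kiefer and Wolfowitz (1952) attain this order, and our final recursion is standard in that literature. The new point is that an ordinary least squares fit of one parameter produces such a recursion. The weighted averaging behind it resembles the reward-weighted updates of Dayan and Hinton (1997).

Light and Wang (2026) and Baek, Farias and Wu (2026) study misspecified linear models under competition. Mueller, Syrgkanis and Taddy (2019) study low-rank demand models for many products. In process control, Forbes, Marlin and MacGregor (1994) give conditions for a fitted model to recognize a plant's optimum. Marchetti, Chachuat and Bonvin (2009) enforce this through value and gradient corrections, an idea that our $2d$-parameter model follows.

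Our quadratic lower bound uses a Frobenius-type integrability argument. Such arguments are established tools for bounding the size of message spaces in mechanism design; see Williams (2008).

## 2 Problem Formulation and Motivating Example

### 2.1 The model

There are $d\ge1$ products. Recommended prices lie in a compact box $\mathcal P$. Experiments may use a slightly larger compact box $\mathcal Q\subset(0,\infty)^d$, which contains $\mathcal P$ in its interior and whose upper corner is less than twice that of $\mathcal P$. Demand in period $t$ is
$$D_t=\lambda(p_t)+\varepsilon_t .$$
The function $\lambda:\mathcal Q\to\mathbb R^d$ is unknown and twice continuously differentiable. The shocks are i.i.d., with mean zero and finite fourth moment. The revenue $r(p)=p\cdot\lambda(p)$ has a unique maximizer $p^*$, which is interior to $\mathcal P$. Put $r^*=r(p^*)$.

A *demand model* is a family $\{f_\theta:\theta\in\Theta\}$ of demand functions. The *peak price* $x(\theta)$ maximizes $r_\theta(p)=p\cdot f_\theta(p)$, and the maximum value is the *peak revenue*.

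### 2.2 Performance metric

A policy is *consistent* if $p_t\to p^*$ in probability. Its *regret* is
$$R(T)=Tr^*-\mathbb E\sum_{t=1}^T r(p_t).$$

### 2.3 The class of pricing policies

Fix a finite set $Z\subset\mathbb R^d$ that lies in no affine hyperplane, a bounded function $\gamma:\mathcal P\to\mathbb R^d$, and deterministic sequences $\delta_i\to0$ and $I_i\to\infty$. The $\delta_i$ are positive and small enough that all test prices lie in $\mathcal Q$. Let $\Pi$ denote projection onto $\mathcal P$.

**Semi-myopic scheme.** Start from $x_1\in\mathcal P$. In stage $i=1,2,\dots$:

1. *Experiment.* For each $\zeta\in Z$, post $p_\zeta=x_i+\delta_i\zeta+\delta_i^2\gamma(x_i)$ for $I_i$ periods.
2. *Fit.* Choose $\hat\theta_i\in\Theta$ to minimize $\sum_t|D_t-f_\theta(p_t)|^2$ over the periods of this stage.
3. *Optimize.* Set $x_{i+1}=\Pi(x(\hat\theta_i))$.

Ties are broken measurably, and the price is left unchanged if no minimizer exists. The scheme analyzed by BZ has $d=1$, $Z=\{0,1\}$ and $\gamma=0$.

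### 2.4 An illustrative example

Take model (1) without noise, and let $c\downarrow0$. The least squares fit tends to
$$\hat\theta=\frac{\sum_t p_tD_t}{\sum_t D_t},$$
which is the average price paid per unit sold. Use the test prices $p_\pm=x/(1\mp\eta)$. Since $p_\pm-x=\pm\eta p_\pm$,
$$\hat\theta-x=\eta\,\frac{r(p_+)-r(p_-)}{\lambda(p_+)+\lambda(p_-)} .$$
The price moves toward the test that earned more.

For $\lambda(p)=e^{-p/2}$ the optimum is $2$. With $\eta=0.1$, this rule rests at $9.9\log(11/9)\approx1.987$. The fixed-intercept rule of BZ, even when given the correct intercept, can converge only to $2\log2\approx1.386$.

## 3 Consistency with one parameter

### 3.1 Theory

**Theorem 1 (necessity of equal revenue).** *Let $d=1$ and let $\Theta$ be a compact interval. Suppose that $f_\theta(p)$ is Lipschitz and $\partial_pf_\theta(p)$ is continuous on $\Theta\times\mathcal Q$, and that each $r_\theta$ has a unique maximizer on $\mathcal Q$. Let $J\subset\mathcal P$ be an open interval and let $0<v_1<v_2$.*

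*Suppose that every point of $J\times(v_1,v_2)$ is the pair $(p^*,r^*)$ of some demand curve for which the scheme is consistent. Then there is a constant $c\le v_1$ such that:*

1. *$pf_\theta(p)\le c$ for all $\theta\in\Theta$ and $p\in J$;*
2. *every $x\in J$ is the peak price of a curve in the model whose peak revenue is $c$.*

*The same holds if the fit also uses any deterministic set of earlier periods.*

By the first conclusion, the forecast of sales at $p^*$ is at most the fraction $c/r^*<1$ of the truth. By the second, a successful model consisting of lines contains (1) for all $\theta\in J$. In particular, no choice of experiments within the scheme rescues a fixed intercept or a fixed slope.

### 3.2 Basic intuition underlying Theorem 1

When prices cluster, least squares first tries to match the level of sales. If the single parameter can do so, it is used up in the process, and the recommended price is correct only by coincidence.

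The alternative is that observed sales lie above every curve in the model. The fit then selects the curve that is highest at the current price. If that curve is to recommend the current price, the upper envelope of the model's revenue functions must be stationary there. An envelope that is stationary throughout $J$ is constant on $J$.

## 4 Revenue optimality

We prove a converse for every $d$. An *equal-revenue model* has $\Theta=\mathcal Q$ and
$$f_\theta(p)=h(p)-\phi(p,\theta)\,p, \tag{2}$$
where $h$ and the scalar function $\phi$ are $C^4$ and, for constants $c,\kappa>0$,
$$p\cdot h(p)=c,\qquad \phi(\theta,\theta)=0,\qquad \phi(p,\theta)\ge\kappa|p-\theta|^2 .$$
Since $r_\theta(p)=c-|p|^2\phi(p,\theta)$, the peak price is $\theta$ and the peak revenue is $c$. For $d=1$, every smooth family indexed by its peak price, with peak revenue $c$ and unique nondegenerate peaks, has this form.

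Put $\psi=\nabla_\theta\phi$ and $M(x)=\nabla^2_\theta\phi(x,x)$. The *balanced experiment* is
$$Z=\{\pm e_1,\dots,\pm e_d\},\qquad \gamma(x)=\frac1{2d}M(x)^{-1}\sum_{j=1}^d\partial_{p_j}^2\psi(x,x). \tag{3}$$
It depends only on the model.

**Example 1.** Model (1) has $\phi=c(1/\theta-1/p)^2$, and its test prices are $x\pm\delta+\delta^2/x$. For any $d$, one may instead take $h_j(p)=c/(dp_j)$ and $\phi=\kappa|p-\theta|^2$. Then $\gamma=0$, so the tests are symmetric. For small $\kappa$, each modeled demand is positive and decreasing in its own price.

**Assumption 1.**

(i) $c<\min_{\mathcal Q}r$.

(ii) For some $m>0$, $(p-p^*)\cdot\nabla r(p)\le-m|p-p^*|^2$ on $\mathcal P$.

Part (i) asks the seller to know a positive lower bound on revenue. Part (ii) is implied by the BZ condition $\lambda|\lambda''|<2(\lambda')^2$ for positive decreasing demand. Indeed, $H(p)=p/2-\lambda/(2\lambda')$ then satisfies $\max H'<1$ and $H(p^*)=p^*$, while $r'=2|\lambda'|(H(p)-p)$.

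**Theorem 2 (revenue optimality).** *Use an equal-revenue model with the balanced experiment, and let Assumption 1 hold. Put $\mu=m/(dr^*)$ and $s_i=\delta_i^{-2}$. Suppose that $s_i\uparrow\infty$, $\limsup_i(s_{i+1}-s_i)<\mu$ and $I_i\ge s_i$. Then, from any initial price,*
$$\mathbb E|x_i-p^*|^2\le C/s_i .$$
*Moreover, with $I_i=\lceil s_i\rceil$ and $T\ge2$:*

1. *if $s_i=s_0+ai$ with $0<a\le\mu/2$, then $R(T)\le C\sqrt T$;*
2. *if $s_i=s_0+i/\log(i+2)$, which requires no knowledge of $\mu$, then $R(T)\le C\sqrt{T\log T}$.*

The regret constants depend on $\lambda$ only through an upper bound on its $C^2$ norm and lower bounds on $m$ and $\min r-c$. The first bound therefore has the minimax order.

The mechanism differs from that of BZ. Near the current price $x$, the fitted level $f_\theta(x)$ changes only to second order in $\theta-x$. The level error, which cannot be removed, acts as a quadratic penalty for moving away from $x$. The slope information pulls against this penalty, and the result is a step of about $\delta^2\nabla r(x)/[d(r(x)-c)]$.

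## 5 Several products

Write an affine demand system as $f(p)=a+Bp$, and put $S=B+B^\top$. When $S$ is negative definite, the peak price is $x(f)=-S^{-1}a$. Let $\mathcal A\subset\mathbb R^{d^2+d}$ be the open set of such systems whose peak price is interior to $\mathcal P$.

A *$k$-parameter model* has $\Theta\subset\mathbb R^k$, with $f_\theta(p)$ locally Lipschitz in $(\theta,p)$ and $x(\theta)$ locally Lipschitz. A *$k$-parameter linear model* is a $k$-dimensional smooth submanifold or semialgebraic set $\mathcal M$ of affine systems with $S$ negative definite; here $\Theta=\mathcal M$. This covers sparsity, low rank, and arbitrary polynomial restrictions linking $a$ and $B$.

In this section we require $\delta_i^2I_i\to\infty$, which also holds in BZ's consistency theorem. We distinguish two goals.

- The scheme *learns the price* if it is consistent and $\hat\theta_i$ lies in some fixed compact subset of $\Theta$ with probability tending to one.
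- It *learns price and sales* if, in addition, $f_{\hat\theta_i}(p^*)\to\lambda(p^*)$ in probability.

A model is *sufficient* for a goal if some instance of the scheme achieves it for a set of true demands in $\mathcal A$ that is not Lebesgue null. This requirement is deliberately weak. An insufficient model fails for almost every linear market.

**Theorem 3 (number of parameters).** *The least $k$ for which there is a sufficient $k$-parameter*

*(a) model for learning the price is $d$;*

*(b) model for learning price and sales is $2d$;*

*(c) linear model for learning price and sales is $d(d+3)/2$.*

The models attaining these numbers also handle nonlinear demand, from any initial price. In (a), Assumption 1 suffices. In (b), Assumption 1(ii) suffices once a constant in the model is large enough. In (c), we prove convergence for a $C^2$-open set of demand functions.

The quadratic count arises as follows. To get marginal revenue right at its peak $x$, a linear model must be able to change its slope matrix by $xv^\top$ for every vector $v$, while holding $f(x)$ fixed. These changes move the peak, so they do not commute. Their commutators supply $d(d-1)/2$ further directions that the model must contain. Matching the level of sales takes another $d$.

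When the intercepts are unrestricted, no saving is possible at all.

**Corollary 1.** *Let $\mathcal M=\{a+Bp:a\in\mathbb R^d,\ B\in\mathcal B\}$ be a linear model. If it is sufficient for learning the price, then $\dim\mathcal B=d^2$.*

## 6 Discussion

**The cost of one parameter.** Theorem 2 uses a known lower bound on revenue and experiments centered to second order. BZ need neither. Theorem 1 shows that some pessimism is unavoidable, but we do not determine global behavior when $\min r\le c<r^*$.

**Scope of the lower bounds.** Theorem 3 concerns exact convergence and does not quantify the loss from a smaller model. It also does not apply when the truth is known to lie in a lower-dimensional class, such as symmetric or sparse systems.

**A remaining count.** For linear models that need only learn the price, the answer is one when $d=1$. For $d\ge2$, our results place it between $d$ and $d(d+3)/2$, and its exact value is open.

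## A Proofs for Sections 3 and 4

Constants $C$ may change from line to line. They do not depend on the stage or the current price.

**Proof of Theorem 1.** Fix a demand curve for which the scheme is consistent, and write $(x,v)=(p^*,r^*)$. Let the fit in stage $i$ use $n_i$ periods, so that $n_i\to\infty$. Summing over those periods,
$$\sup_\theta\Big|\frac1{n_i}\sum_t\big[(D_t-f_\theta(p_t))^2-\varepsilon_t^2\big]-(\lambda(x)-f_\theta(x))^2\Big|
\le \frac C{n_i}\Big|\sum_t\varepsilon_t\Big|+\frac C{n_i}\sum_t(1+|\varepsilon_t|)|p_t-x| .$$
The right side tends to zero in mean, because $\mathbb E|p_t-x|\to0$ and $\varepsilon_t$ is independent of $p_t$. Hence $\hat\theta_i$ approaches, in probability, the compact set of minimizers of $|v-r_\theta(x)|$.

The map $x(\cdot)$ is continuous, since peaks are unique. Also $\Pi(x(\hat\theta_i))\to x$, which is interior to $\mathcal P$. Therefore
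$$\text{some minimizer }\theta\text{ of }|v-r_\theta(x)|\text{ satisfies }x(\theta)=x. \tag{A1}$$

Let $\Gamma=\{(x(\theta),\max r_\theta):\theta\in\Theta\}$. This compact set has area zero. To see this, divide $\Theta$ into $n$ equal intervals. The image of each lies in a rectangle of width $o(1)$ and height $O(1/n)$, uniformly over the intervals.

Put $L=\min_\theta r_\theta$ and $U=\max_\theta r_\theta$, and take $\theta$ from (A1). There are three cases.

- If $L(x)\le v\le U(x)$, the minimum in (A1) is zero, since $\Theta$ is connected. Thus $(x,v)\in\Gamma$.
- If $v<L(x)$, then $r_\theta(x)=L(x)$. For $p\ne x$ we get $L(p)\le r_\theta(p)<L(x)$. At most one $x$ has this property.
- If $v>U(x)$, then $r_\theta(x)=U(x)$, so $(x,U(x))\in\Gamma$.

The third case therefore holds for almost every point of $J\times(v_1,v_2)$. Since $U$ is continuous and $\Gamma$ is closed, every $x\in J$ satisfies $U(x)\le v_1$ and $(x,U(x))\in\Gamma$.

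Let $\theta_x$ have peak $(x,U(x))$, and let $\omega$ be a common modulus of continuity of the derivatives $r_\theta'$. Since $r'_{\theta_x}(x)=0$, for $x,y\in J$ we have
$$U(y)\ge r_{\theta_x}(y)\ge U(x)-|y-x|\,\omega(|y-x|).$$
Exchanging $x$ and $y$ shows that $U'=0$ on $J$. Thus $U$ equals a constant $c\le v_1$ there, and both conclusions follow. ∎

For Theorem 2, consider one stage with center $x\in\mathcal P$ and width $\delta$. Let $\xi_\zeta$ be the average shock at $p_\zeta$, and put
$$\rho=\delta+\max_\zeta|\xi_\zeta|,\qquad w=r(x)-c .$$

**Lemma A1.** *There is $\rho_0>0$ such that, whenever $\rho\le\rho_0$, every least squares fit satisfies*
$$\hat\theta=x+\frac{\delta^2}{dw}\nabla r(x)+\frac{\delta}{2dw}\sum_\zeta(p_\zeta\cdot\xi_\zeta)\zeta+O(\delta\rho^2). \tag{A2}$$

**Proof.** Let $y_\zeta=\lambda(p_\zeta)+\xi_\zeta$ and $w_\zeta=p_\zeta\cdot y_\zeta-c$. Then
$$w_\zeta-w=\delta\,\zeta\cdot\nabla r(x)+p_\zeta\cdot\xi_\zeta+O(\delta^2). \tag{A3}$$
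For small $\rho_0$, Assumption 1(i) places all $w_\zeta$ between two positive constants. By (2), minimizing $\sum_\zeta|y_\zeta-f_\theta(p_\zeta)|^2$ is equivalent to minimizing
$$\sum_\zeta\big[2w_\zeta\,\phi(p_\zeta,\theta)+|p_\zeta|^2\phi(p_\zeta,\theta)^2\big].$$
This is $O(\delta^2)$ at $\theta=x$, and it is at least $2\kappa w_\zeta|p_\zeta-\theta|^2$ for each $\zeta$. Hence $|\hat\theta-x|\le C\delta$, and $\hat\theta$ is interior to $\mathcal Q$. At $(p_\zeta,\hat\theta)$ we have $\phi=O(\delta^2)$ and $\psi=O(\delta)$, so the first-order condition gives
$$\sum_\zeta w_\zeta\,\psi(p_\zeta,\hat\theta)=O(\delta^3). \tag{A4}$$

The conditions on $\phi$ imply $\psi(x,x)=0$ and $M=M(x)\succeq2\kappa\,\mathrm{Id}$. Differentiating the first identity gives $D_p\psi(x,x)=-M$. Taylor's theorem now yields
$$\psi(p_\zeta,\hat\theta)=\psi(p_\zeta,x)+(M+O(\delta))(\hat\theta-x),\qquad \psi(p_\zeta,x)=-\delta M\zeta+O(\delta^2).$$
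By the choice (3), it also yields
$$\sum_\zeta\psi(p_\zeta,x)=\delta^2\Big[-2dM\gamma(x)+\sum_j\partial_{p_j}^2\psi(x,x)\Big]+O(\delta^3)=O(\delta^3).$$
Substituting these expansions into (A4),
$$(2dwM+O(\rho))(\hat\theta-x)=\delta M\sum_\zeta(w_\zeta-w)\zeta+O(\delta^2\rho).$$
The right side is $O(\delta\rho)$. For small $\rho_0$, so is $\hat\theta-x$, and the $O(\rho)$ term on the left contributes $O(\delta\rho^2)$. Now (A3) and $\sum_\zeta\zeta\zeta^\top=2\,\mathrm{Id}$ give (A2). ∎

**Proof of Theorem 2.** Condition on the history before stage $i$, and put $\Delta=x_i-p^*$ and $\delta=\delta_i$. Since $I_i\ge\delta^{-2}$ and the shocks have four moments, $\mathbb E\rho^4\le C\delta^4$. In particular, $\mathbb P(\rho>\rho_0)\le C\delta^4$.

Let $\tilde x$ be the right side of (A2) without its remainder. Its noise term has mean zero and second moment $O(\delta^4)$. Assumption 1(ii) and $w\le r^*$ give
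$$\mathbb E|\tilde x-p^*|^2\le(1-2\mu\delta^2)|\Delta|^2+C\delta^4 .$$
On $\{\rho\le\rho_0\}$, Lemma A1 and the nonexpansiveness of $\Pi$ give $|x_{i+1}-p^*|\le|\tilde x-p^*|+C\delta\rho^2$. Off this event, $|x_{i+1}-p^*|$ is bounded. Using also $|\tilde x-p^*|\le|\Delta|+C\delta\rho$, we obtain
$$\mathbb E|x_{i+1}-p^*|^2\le(1-2\mu\delta^2)|\Delta|^2+C\delta^3|\Delta|+C\delta^4\le(1-\mu\delta^2)|\Delta|^2+C\delta^4 .$$

Remove the conditioning and put $b_i=s_i\,\mathbb E|x_i-p^*|^2$. For some $\mu'<\mu$ and all large $i$, we have $s_{i+1}\le s_i+\mu'$ and $s_i\ge\mu$. Hence
$$b_{i+1}\le\Big(1-\frac{\mu-\mu'}{s_i}\Big)b_i+\frac{2C}{s_i}\le\max\Big\{b_i,\frac{2C}{\mu-\mu'}\Big\}.$$
So $b_i$ is bounded, which is the first claim.

Since $0\le r^*-r(p)\le C|p-p^*|^2$, the regret of stage $i$ is at most $CI_i/s_i$. This is bounded when $I_i=\lceil s_i\rceil$. The number of stages begun by time $T$ is $O(\sqrt T)$ under the first schedule and $O(\sqrt{T\log T})$ under the second. ∎

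## B Proofs for Section 5

**Preliminaries.** Let $\bar p_i$ be the mean test price in stage $i$, and let $\hat\lambda_i$ be the unrestricted affine least squares fit. Because $\delta_i\to0$ and $\delta_i^2I_i\to\infty$, the coefficients of $\hat\lambda_i$ differ by $o_P(1)$ from those of the tangent map of $\lambda$ at $x_i$.

Let $\Sigma\succ0$ be the covariance of the uniform distribution on $Z$, and put $\langle E,G\rangle=\operatorname{tr}(E\Sigma G^\top)$. Fitting a linear model amounts to minimizing
$$|e(\bar p_i)|^2+\delta_i^2\langle De,De\rangle,\qquad e=\hat\lambda_i-f,\quad f\in\mathcal M. \tag{B1}$$

Tangent vectors to $\mathcal A$ are affine maps $g$. Write $x=x(f)$ and $W=-S^{-1}$. Differentiating $a+Sx=0$ in the direction $g$ gives
$$\dot x=W\big(g(x)+(Dg)^\top x\big). \tag{B2}$$
The map $\Psi(f)=(x(f),f(x(f)))$ has derivative $(\dot x,\ g(x)+B\dot x)$. Since $x\ne0$, the vectors $g(x)$ and $(Dg)^\top x$ can be chosen freely. Thus $\Psi:\mathcal A\to\mathbb R^{2d}$ is a submersion, and preimages of null sets are null.

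We use the following stratification theorem (Bochnak, Coste and Roy 1998, Section 9.7). A semialgebraic set of dimension $k$ has a finite partition into smooth manifolds of dimension at most $k$, called strata, satisfying Whitney's condition (a). That is, if points $f_i$ of one stratum converge to a point $f$ of a stratum $\mathcal N$, and their tangent spaces converge, then the limit space contains $T_f\mathcal N$. A smooth model is treated as a single stratum.

**Proof of Theorem 3: lower bounds.** Suppose that the scheme learns the price for $\lambda\in\mathcal A$. Compactness gives a parameter $\theta$ with $x(\theta)=p^*$. If the scheme also learns sales, $\theta$ can be chosen with $f_\theta(p^*)=\lambda(p^*)$. A locally Lipschitz image of a subset of $\mathbb R^k$ is null in any higher dimension. Since $\Psi$ is a submersion, sufficiency requires $k\ge d$ in (a) and $k\ge2d$ in (b).

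For (c), let $\mathcal M$ be sufficient for learning price and sales. For a stratum $\mathcal N$, let $\mathcal N^\circ$ be the open subset of $\mathcal N\cap\mathcal A$ on which the evaluation map $g\mapsto g(x(f))$ sends $T_f\mathcal N$ onto $\mathbb R^d$. For $f\in\mathcal N^\circ$, define
$$\mathcal V_f=\{G\in\mathbb R^{d\times d}:\ \text{the map }p\mapsto G(p-x(f))\text{ lies in }T_f\mathcal N\}.$$
These spaces vary smoothly with $f$, and
$$\dim\mathcal V_f=\dim\mathcal N-d. \tag{B3}$$

*Step 1: the limiting normal equations.* By Sard's theorem, for almost every $\lambda\in\mathcal A$ the point $\Psi(\lambda)$ is a regular value of the restriction of $\Psi$ to each stratum. Take such a $\lambda$ for which the scheme succeeds, and write $x=p^*$.

Choose a suitable sample outcome for each large $i$ and pass to a subsequence. This gives minimizers $f_i$ of (B1) such that
$$f_i\to f\in\mathcal M,\qquad \hat\lambda_i\to\lambda,\qquad \bar p_i\to x,\qquad \Psi(f)=\Psi(\lambda).$$
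We may assume that the $f_i$ lie in one stratum and that their tangent spaces $T_i$ converge. Let $\mathcal N$ be the stratum of $f$. Regularity and the formula for the derivative of $\Psi$ imply $f\in\mathcal N^\circ$.

Fix $G\in\mathcal V_f$. By condition (a), there are $g_i\in T_i$ converging to $G(\cdot-x)$. There are also $d$ convergent sequences in $T_i$ whose values at $\bar p_i$ converge to a basis of $\mathbb R^d$. Subtracting a vanishing combination of these, we may arrange that $g_i(\bar p_i)=0$. The first-order condition for (B1) is then $\langle D\hat\lambda_i-Df_i,Dg_i\rangle=0$. In the limit,
$$\lambda=f+E(\cdot-x),\qquad E\in\mathcal V_f^\perp,\qquad E^\top x=0. \tag{B4}$$
The last equality holds because the revenues of both $\lambda$ and $f$ are stationary at $x$.

*Step 2: directions the model must contain.* By (B3), the pairs $(f,E)$ with $f\in\mathcal N^\circ$ and $E\in\mathcal V_f^\perp$ form a manifold of dimension $d^2+d$. The smooth map $(f,E)\mapsto f+E(\cdot-x(f))$ therefore sends null sets to null sets. Let
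$$F=\{f\in\mathcal N^\circ:\ E^\top x(f)=0\text{ for every }E\in\mathcal V_f^\perp\}.$$
For $f\notin F$, the last condition in (B4) defines a proper subspace of $\mathcal V_f^\perp$. If $F$ were null in every stratum, Fubini's theorem would make the set of $\lambda$ satisfying (B4) null. That would contradict sufficiency.

So $F$ has positive measure in some stratum $\mathcal N$. For $f\in F$, $v\in\mathbb R^d$ and $E\in\mathcal V_f^\perp$, we have $\langle E,xv^\top\rangle=x^\top E\Sigma v=0$. Hence
$$x(f)v^\top\in\mathcal V_f\qquad\text{for all }f\in F,\ v\in\mathbb R^d. \tag{B5}$$

*Step 3: commutators.* Define smooth vector fields on $\mathcal A$ by
$$X_v(f)(p)=x\,v^\top(p-x),\qquad x=x(f).$$
By (B5), they are tangent to $\mathcal N$ at every point of $F$.

Their Lie brackets are tangent to $\mathcal N$ at every density point $f\in F$. Indeed, choose coordinates in which $\mathcal N$ is a coordinate subspace. The normal components of $X_v$ vanish on $F$, so their derivatives along $\mathcal N$ vanish at $f$. Since $X_u(f)$ is tangent, the derivative of $X_v$ along $X_u$ has no normal component there. The same holds with $u$ and $v$ exchanged.

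By (B2), the derivative of $x$ along $X_u$ is $|x|^2Wu$. The derivative of $X_v$ along $X_u$ is therefore
$$p\mapsto|x|^2\big[Wuv^\top(p-x)-x\,v^\top Wu\big].$$
Because $W$ is symmetric,
$$[X_u,X_v](f)(p)=|x|^2\,W(uv^\top-vu^\top)(p-x).$$
Thus $\mathcal V_f$ contains $W\Omega$ for every skew-symmetric $\Omega$, as well as every $xv^\top$. These two spaces meet only at zero, since a skew-symmetric matrix of rank at most one vanishes. By (B3),
$$k\ \ge\ d+\dim\mathcal V_f\ \ge\ d+d+\frac{d(d-1)}2=\frac{d(d+3)}2.\qquad∎$$

**Proof of Theorem 3: upper bounds.** Choose $x^0$ interior to $\mathcal P$ so that $f^0(p)=2x^0-p$ is positive on $\mathcal Q$. We show that each construction succeeds on a class containing a neighborhood of $f^0$.

We use the following elementary fact. If uniformly bounded variables $Y_i\ge0$ satisfy $Y_{i+1}\le\beta Y_i+o_P(1)$ with $0\le\beta<1$, then $Y_i\to0$ in probability. This follows by taking expectations, since $\mathbb E(Y_{i+1}-\beta Y_i)^+\to0$.

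*(a)* Apply Theorem 2 with a small $c$, $s_i=s_0+i/\log(i+2)$ and $I_i=\lceil s_i^2\rceil$.

*(b)* Let $N_p=\mathrm{Id}-pp^\top/|p|^2$, fix $\nu>0$, and use
$$f(p)=\big(\alpha+v\cdot p-\nu|p|^2\big)\frac p{|p|^2}+N_p\,b,\qquad \alpha\in\mathbb R,\quad v\in\mathbb R^d,\quad b\in\mathbb R^{d-1}\times\{0\}.$$
This model has $2d$ parameters and recommends $\Pi(v/(2\nu))$. Its two terms are orthogonal, so the fit separates.

Let $y_\zeta$ be the average demand at $p_\zeta$. The pair $(\alpha,v)$ is the affine regression of $p_\zeta\cdot y_\zeta+\nu|p_\zeta|^2$ on $p_\zeta$, with weights $|p_\zeta|^{-2}$. Up to $o_P(1)$, it is therefore the tangent plane of $r(p)+\nu|p|^2$ at $x_i$. In particular,
$$x_{i+1}=\Pi\big(x_i+\nabla r(x_i)/(2\nu)\big)+o_P(1).$$
Let $\ell$ be a Lipschitz constant of $\nabla r$. Under Assumption 1(ii), the deterministic part multiplies the squared distance to $p^*$ by at most $1-m/\nu+\ell^2/(4\nu^2)$. This is below one when $\nu>\ell^2/(4m)$, which proves consistency.

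For $x\in\mathcal Q$, the map $N_x$ sends $\mathbb R^{d-1}\times\{0\}$ onto $x^\perp$ with a uniformly bounded inverse. Hence the fitted $b$ satisfies $N_{x_i}b=N_{x_i}\lambda(x_i)+o_P(1)$. All estimates thus stay in a compact set with probability tending to one, and the sales forecast converges.

*(c)* Let $\mathcal M$ consist of the maps
$$f(p)=(2\alpha-z\cdot p)\,z-(\mathrm{Id}-uu^\top)p+Kp, \tag{B6}$$
where $\alpha>0$, $z\in\mathbb R^d$, $|u|=1$, $z\cdot u\ne0$ and $K^\top=-K$. This set is semialgebraic, of dimension at most
$$1+d+(d-1)+\frac{d(d-1)}2=\frac{d(d+3)}2.$$
Its members have
$$a=2\alpha z,\qquad S=-2(zz^\top+\mathrm{Id}-uu^\top)\prec0,\qquad x(f)=\frac{\alpha u}{z\cdot u}.$$
It contains $f^0$: take $z=u=x^0/|x^0|$, $\alpha=|x^0|$ and $K=0$.

The intersection of $\mathcal M$ with a small closed ball about $f^0$ is compact. On that intersection $K$ is bounded, and the formulas for $a$ and $S$ bound $\alpha$, $|z|$ and $|z\cdot u|$ above and away from zero.

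We need two kinds of first-order variations of (B6).

- *Level changes.* Varying $\alpha$ and $K$ adds $ta+\Omega p$, with $\Omega$ skew-symmetric. Near $f^0$, the product $a\cdot\bar p$ is bounded away from zero for $\bar p\in\mathcal Q$, and the vectors $\Omega\bar p$ fill $\bar p^\perp$. So any value $q$ at $\bar p$ can be obtained with $|t|+\|\Omega\|\le C|q|$.
- *Slope changes.* Up to variations of $K$, moving $z$ in the direction $u$ gives $-2u\,z^\top(p-x(f))$. Moving $u$ in a direction $v\perp u$ gives $2u\,v^\top(p-x(f))$. Since $z$ and $u^\perp$ span $\mathbb R^d$ and $x(f)$ is parallel to $u$, every $X_v(f)$ is an available variation.

Now let $\|\lambda-f^0\|_{C^2}\le\eta$, with $\eta$ small. The constants below do not depend on $\eta$. With probability tending to one, $\hat\lambda_i$ is within $C\eta$ of $f^0$, and we work on this event.

A level change of $f^0$ matches $\hat\lambda_i$ at $\bar p_i$ and makes (B1) at most $C\delta_i^2\eta^2$. Any $f$ that does at least as well has a residual $e=\hat\lambda_i-f$, with slope $E=De$, satisfying
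$$|e(\bar p_i)|\le C\delta_i\eta,\qquad \|E\|\le C\eta. \tag{B7}$$
It therefore lies within $C\eta$ of $f^0$. So a minimizer $f$ exists and lies in a fixed compact subset of $\mathcal M$. Its peak $x'$ is interior to $\mathcal P$, so $x_{i+1}=x'$.

Subtract from $X_v(f)$ a level change that has the same value at $\bar p_i$. Its slope $\Omega$ has norm at most $C|v||\bar p_i-x'|$. The first-order condition for (B1) in the resulting direction is $\langle E,x'v^\top\rangle=\langle E,\Omega\rangle$. Since $v$ is arbitrary,
$$|E^\top x'|\le C\eta|\bar p_i-x'|. \tag{B8}$$

Because $x'$ is the peak of $f$, the gradient of $p\cdot\hat\lambda_i(p)$ at $x'$ equals $e(x')+E^\top x'$. This gradient differs from $\nabla r(x')$ by at most $C\eta|x_i-x'|+o_P(1)$, since $\|D^2\lambda\|\le\eta$. For small $\eta$ we also have $\nabla^2r\preceq-\mathrm{Id}$. Together with (B7) and (B8), these facts give
$$|x_{i+1}-p^*|\le|\nabla r(x_{i+1})|\le C\eta\big(|x_i-p^*|+|x_{i+1}-p^*|\big)+o_P(1).$$
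Taking $C\eta<1/2$ proves consistency. The sales forecast converges by (B7). ∎

**Proof of Corollary 1.** Free intercepts make the fit agree with $\hat\lambda_i$ at $\bar p_i$, so learning the price implies learning sales. Apply Steps 1 and 2 with strata $\mathbb R^d\times\mathcal B'$, where $\mathcal B'$ ranges over the strata of $\mathcal B$. Then $\mathcal V_f=T_B\mathcal B'$.

By Fubini's theorem, there is a matrix $B$ for which (B5) holds on a set of intercepts $a$ of positive measure. The corresponding peaks $-S^{-1}a$ span $\mathbb R^d$. The matrices $xv^\top$ in (B5) therefore span $\mathbb R^{d\times d}$, and $\dim\mathcal B=d^2$. ∎
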